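\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\T}{\overline{T}}
\newcommand{\F}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Two Level Processor Sharing with Random Promotions\\
Approaches the Optimal M/G/1 Expected Sojourn Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi level processor sharing in the M/G/1 queue when jobs may be promoted as well as demoted. The level of a job is a function of its own attained service, drawn on arrival without knowledge of the state of the queue. For every job size distribution with finite mean, every load $\rho<1$ and every $\eta\in(0,1)$, we construct a randomized two level rule whose expected sojourn time is within a factor $1+\eta$ of that of the Gittins policy, or of SRPT if sizes are known. A job is promoted at most $1+6/\eta$ times on average. The rule depends on the distribution and the load, and it uses very short stretches of service. We then require the level to be constant on packets of a fixed size. For tails of order $x^{-\alpha}$, $1<\alpha<2$, and a fixed number $k\ge2$ of levels, we show that the best expected sojourn time grows, up to logarithmic factors, as $(1-\rho)^{-1/(1+p+\dots+p^{k-1})}$ when $\rho\to1$, where $p=\alpha/(\alpha-1)$. With thresholds alone it is at least of order $(1-\rho)^{-1/k}$.

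\medskip\noindent
\textbf{Keywords:} multi level processor sharing, Gittins index, heavy tails, branching process.
\end{abstract}

\section{Introduction}

The policies that minimize the expected sojourn time in the M/G/1 queue are well understood. With known job sizes the optimum is Shortest Remaining Processing Time (SRPT) \cite{Schrage}. With unknown or partly known sizes it is the Gittins index policy \cite{Gittins,AAR,SHgittins}. Both rank all the jobs present on a continuous scale. A router, however, offers only a few priority queues, and a sender who chooses among them knows only its own flow.

Multi level processor sharing \cite{Kleinrock} fits these constraints. Each of $k$ strict priority levels is served by Processor Sharing (PS), and a job moves down one level whenever its attained service crosses a threshold. This scheme underlies proposals for TCP networks \cite{RuN2C} and data centers \cite{PIAS}. Aalto and Ayesta \cite{AA} studied its benefit for decreasing hazard rates. For Two Level Processor Sharing (TLPS), Avrachenkov, Brown and Osipova \cite{ABO} approximated the optimal threshold for two exponential phases, and bounded the expected sojourn time for the many-phase distributions that model heavy tails. Behind this work lies the question of how close a few PS levels can come to the optimum.

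Later work on few priority levels mainly uses first-come first-served (FCFS) queues. Scully and Harchol-Balter \cite{SHlimited} round the ranks of an ideal policy to a few values and evaluate the loss numerically. Chen and Dong \cite{CD} show, under a moment condition, that two size-based classes give a heavy traffic scaling close to that of SRPT. Liu, Lykouris, Shen and Wierman \cite{LLSW} prove, under regularity assumptions, that a fixed assignment to two FCFS queues attains the heavy traffic order of SRPT for lognormal or lighter tails, and that it cannot do so for tails between lognormal and Pareto. To our knowledge, no earlier result brings a fixed number of levels arbitrarily close to the optimum for all distributions and loads.

We keep the server of \cite{ABO} unchanged, and the level of a job is still determined by its own attained service. We drop only the requirement that the level be a deterministic and monotone function. The reason this helps is that the low priority PS queue serves all its jobs at the same rate, so it acts as a common clock. A job that asks for a short stretch of low priority service returns to high priority before a job that asks for a long one. The lengths of these stretches can therefore carry a whole ranking. Giving different priorities to packets of one flow is an old way of controlling its throughput \cite{FKSS}. Rankings have also been approximated by switches that read a rank in each packet and adapt to the traffic \cite{SPPIFO}. Our server sees only the level and does not adapt.

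The rest of the paper is arranged as follows. Section~\ref{sec:model} defines the model and derives a branching formula, which replaces the integral equation used in \cite{ABO}. It also records that $k$ levels with thresholds have expected sojourn time at least of order $(1-\rho)^{-1/k}$ as the load $\rho$ tends to one.

In Section~\ref{sec:two} we prove that two levels are enough (Theorem~\ref{th:two}). For every size distribution with finite mean and every $\rho<1$, the infimum of the expected sojourn time over randomized two level rules equals the optimum over all non-anticipating policies. This holds with unknown sizes, known sizes, or any other information revealed on arrival. The number of promotions per job needed for a given accuracy is bounded on average, uniformly in the distribution and the load. The stretches of low priority service may be arbitrarily short.

In Section~\ref{sec:packets} the level can change only between packets of a fixed size. For tails of order $x^{-\alpha}$, $1<\alpha<2$, and fixed $k\ge2$, we find the exact heavy traffic exponent of the best rule (Theorems~\ref{th:lower} and~\ref{th:upper}). It is
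\[
\frac{1}{1+p+\dots+p^{k-1}},\qquad p=\frac{\alpha}{\alpha-1}>2,
\]
so it decays exponentially in $k$. It is attained by an explicit deterministic rule that does not know the sizes. Neither randomization nor knowledge of the sizes improves it. For the heavy-tailed limit of the example in \cite{ABO}, the exponent is $1/6$ with two levels and $1/31$ with three.

One technical estimate is proved in the Appendix.

\section{Model description}\label{sec:model}

\subsection{Main definitions}

A server of unit speed receives a Poisson stream of jobs with rate $\lambda$. A job has a size $X>0$ and a type $z$ in a standard Borel space, and the pairs $(z,X)$ are i.i.d. The type is what is known about the job on arrival. Thus a constant $z$ means unknown sizes, and $z=X$ means known sizes. We write
\[
\F(x)=\PP(X>x),\qquad \F_z(x)=\PP(X>x\mid z),\qquad m=\E X,\qquad \rho=\lambda m<1,\qquad \eps=1-\rho .
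\]
The \emph{age} of a job is its attained service.

A busy period contains $1/\eps$ jobs on average. For a quantity $h_i\ge0$ attached to job $i$, the average over jobs is therefore $\langle h_i\rangle=\eps\,\E\sum_i h_i$, where the sum is over one busy period. Likewise, the time average of a process that vanishes in idle periods is $\lambda\eps$ times the mean of its integral over a busy period. If $T_i$ is the sojourn time of job $i$, the expected sojourn time is $\T=\langle T_i\rangle$, and $\lambda\T$ is the mean number of jobs.

A policy is \emph{non-anticipating} if it is work-conserving and uses only the arrivals, types, ages and departures seen in the current busy period, together with independent randomness. Let $\T^*$ be the infimum of $\T$ over these policies. It is the value of the Gittins policy \cite{SHgittins}, which is SRPT when $z=X$. Our proofs do not use this identification.

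A \emph{$k$-level marking} gives each job a right-continuous step function $M:[0,\infty)\to\{1,\dots,k\}$ with finitely many jumps in bounded intervals. The triples $J=(z,X,M)$ are i.i.d.\ and independent of the arrival times. A job of age $a$ is at level $M(a)$. The server is shared equally among the jobs of the nonempty level with the smallest number. A decrease of $M$ is a \emph{promotion}. We say that the marking is
\begin{itemize}
\item \emph{non-anticipating} if $M$ and $X$ are independent given $z$;
\item a \emph{threshold marking} if $M$ is nondecreasing;
\item a \emph{packet marking} if $M$ is constant on every packet $[n,n+1)$, $n=0,1,\dots$
\end{itemize}
TLPS with threshold $\theta$ is the marking $M(a)=1+\one\{a\ge\theta\}$.

\subsection{The expected sojourn time under a marking}

We use the branching description of a busy period, which is classical for PS queues \cite{Grishechkin}. Give each job a Poisson process of rate $\lambda$ on its ages $[0,X)$. Whenever its age crosses one of these points, a new job, its \emph{child}, arrives. The ages grow at total rate one during a busy period, so this reproduces the Poisson input. The jobs of a busy period then form a Galton--Watson tree.

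Fix a level $j$. Put
\[
X^{(j)}=X\wedge\inf\{a:M(a)>j\},\qquad \eps_j=1-\lambda\E X^{(j)},
\]
so that $\eps_0=1$ and $\eps_k=\eps$. A job is \emph{fresh} while its age is less than $X^{(j)}$. Keep only the edges of the tree along which the parent was fresh when the child arrived. The resulting components are called \emph{families}.

Let $v(a)$ be the Lebesgue measure of $\{b<a:M(b)=j\}$, and let $Y=Y^{(j)}=v(X^{(j)})$. Let $\xi$ be the image under $v$ of Lebesgue measure on $[0,X^{(j)})$. This measure has mass $X^{(j)}$, is carried by $[0,Y]$, and dominates Lebesgue measure on $[0,Y]$. Define
\begin{equation}\label{eq:measures}
\kappa=\lambda\E\xi,\qquad U=\sum_{n\ge0}\kappa^{*n},\qquad \mu=\xi*U,\qquad \Lambda=\lambda\E[\mu*\check\mu],
\end{equation}
where $\check\mu$ is the reflection of $\mu$ about zero. The measure $U$ has mass $1/\eps_j$. The measures $\xi$ and $\mu$ depend on $J$, and the others are deterministic.

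The \emph{virtual time} $V(t)$ grows at rate $1/n$ when level $j$ is being served and holds $n$ jobs. Otherwise it is constant. Let $B_i$ be its value when job $i$ arrives. As long as this job is fresh, its age $a$ satisfies $v_i(a)=V(t)-B_i$. Hence the measure
\[
\Xi_i=\sum_{i'\text{ in the family of }i}\delta_{B_{i'}-B_i}*\xi_{i'}
\]
assigns to a set the service given to fresh members of the family while $V-B_i$ lies in that set.

\begin{Lemma}\label{lem:palm}
For every marking and every measurable $f\ge0$,
\[
\Big\langle\int f(J_i,s)\,\Xi_i(ds)\Big\rangle=\E\int f(J,s)\,(\mu+\Lambda)(ds).
\]
If we keep only the pairs $(i,i')$ whose last common ancestor has its size in a set $A$, the formula holds with $\one\{X\in A\}\mu$ in place of $\mu$ and $\lambda\E[\one\{X\in A\}\mu*\check\mu]$ in place of $\Lambda$.
\end{Lemma}

\begin{proof}
Group the pairs by their last common ancestor, counting a job as its own ancestor. The descendants of any job within its family form a copy of the family of the first job, and there are $1/\eps$ jobs on average. So the left side is the mean contribution of the pairs whose last common ancestor is the first job. We call it the root and give it $B=0$.

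The values $B_i$ in this family have mean measure $U$, and the triple of a member is independent of its value $B_i$. Now condition on the triple of the root. Its children in the family arrive, in virtual time, as a Poisson process of intensity $\lambda\xi$, and they carry independent subtrees. The service of the whole family therefore has mean measure $\xi+\lambda\xi*U*\E\xi=\mu$. This gives the term in which $i$ is the root.

In every other pair, $i$ lies in the subtree of a child and $i'$ lies outside that subtree. We apply the Mecke formula \cite[Theorem~4.1]{LP}: a Poisson process $\Pi$ of intensity $\pi$ satisfies $\E\sum_{x\in\Pi}h(x,\Pi-\delta_x)=\int\E h(x,\Pi)\,\pi(dx)$ for $h\ge0$. It shows that $B_i$ has mean measure $\lambda\xi*U=\lambda\mu$, while the service outside the subtree is independent of the subtree and has mean measure $\mu$. These pairs thus give $\lambda\mu*\check\mu$, with $J_i$ an independent triple. Averaging over the root, with or without the indicator, proves both statements.
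\end{proof}

A calculation of the same kind gives the covariance of a self-exciting point process \cite{Hawkes}.

\begin{Lemma}\label{lem:slow}
For every marking and every level $j$,
\[
\T\ \ge\ \big\langle\Xi_i((0,Y_i))\big\rangle\ \ge\ \E Y^{(j)}/\eps_j .
\]
\end{Lemma}

\begin{proof}
Job $i$ is present whenever $0<V-B_i<Y_i$, which gives the first inequality.

Let $h(s)=\kappa((s,\infty))\one\{s\ge0\}$. Since $\xi$ is carried by $[0,Y]$ and dominates Lebesgue measure there, $(\xi*\check\xi)(ds)\ge\xi((|s|,\infty))\,ds$. Therefore
\[
\Lambda(ds)\ge\big[(U*\check U*h)(s)+(U*\check U*h)(-s)\big]\,ds .
\]
Let $S$ and $S'$ be independent with law $\eps_jU$. From $U*\kappa=U-\delta_0$ we get $(U*h)(s)=\PP(S>s)\one\{s\ge0\}$. For almost every $s>0$, the bracket multiplied by $\eps_j$ is thus
\[
\PP(S>s+S')+\PP(s\le S'<s+S)=\PP(S>s).
\]
On $[0,Y]$ we also have $\mu(ds)\ge U([0,s])\,ds=\PP(S\le s)\,ds/\eps_j$. Hence $(\mu+\Lambda)(ds)\ge ds/\eps_j$ on $(0,Y)$, and Lemma~\ref{lem:palm} completes the proof.
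\end{proof}

The next bound is our point of comparison. For fixed thresholds it can also be read from the batch arrival analysis of \cite{Kleinrock,AAB}.

\begin{Proposition}\label{prop:thresholds}
Every $k$-level threshold marking satisfies $\lambda\T\ge k(\eps^{-1/k}-1)$.
\end{Proposition}

\begin{proof}
Here $Y^{(j)}=X^{(j)}-X^{(j-1)}$, and job $i$ is at level $j$ whenever $0<V-B_i<Y_i$. So the bounds of Lemma~\ref{lem:slow} can be added, which gives $\lambda\T\ge\sum_{j=1}^k(\eps_{j-1}/\eps_j-1)$. The ratios have product $1/\eps$, and we apply the inequality of arithmetic and geometric means.
\end{proof}

\section{Two levels and a general job size distribution}\label{sec:two}

\subsection{Notations}

For $u>0$ consider the stopping problem that underlies the Gittins index,
\begin{equation}\label{eq:L}
L_u(z,a)=\min_{a\le b\le\infty}\Big\{\F_z(b)+u\int_a^b\F_z(x)\,dx\Big\}.
\end{equation}
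The expression in braces is right-continuous and lower semicontinuous in $b$. Hence there is a largest minimizer $b_u(z,a)$. The set $\{a:b_u(z,a)>a\}$ is a countable disjoint union of intervals $[s,b)$, on each of which $b_u=b$. Put
\[
y_u(z,a)=\int_a^{b_u(z,a)}\F_z(x)\,dx .
\]
The function $u\mapsto L_u(z,a)$ is concave, increases from $0$ to $\F_z(a)$, and has $y_u(z,a)$ as a supergradient. So $y_u$ is nonincreasing in $u$ and
\begin{equation}\label{eq:unit}
\int_0^\infty y_u(z,a)\,du=\F_z(a).
\end{equation}
Define
\[
C(u)=\lambda\int_0^\infty\E L_u(z,a)\,da,\qquad \varphi(u)=u-\lambda\E L_u(z,0).
\]
Both vanish at $0+$. The derivative $C'(u)=\lambda\int\E y_u(z,a)\,da$ is nonincreasing and has integral $\rho$. The derivative $\varphi'(u)=1-\lambda\E y_u(z,0)$ is nondecreasing with values in $[\eps,1]$. Let
\[
N_*=\int_0^\infty\frac{C'(u)}{\varphi'(u)}\,du .
\]
We shall use Hardy's lemma: for $f,g\ge0$ and nonincreasing $w\ge0$,
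\begin{equation}\label{eq:hardy}
\int_0^uf\le\int_0^ug\ \text{ for all }u\quad\Longrightarrow\quad\int_0^\infty fw\le\int_0^\infty gw .
\end{equation}
It follows by writing $w$ as a mixture of indicators of intervals $(0,u)$.

\subsection{Lower bound for the expected sojourn time}

The following argument is due to Scully, Grosof and Harchol-Balter \cite{SGH,SHgittins}. We give it in the form needed below.

\begin{Lemma}\label{lem:wine}
Every non-anticipating policy satisfies $\lambda\T\ge N_*$.
\end{Lemma}

\begin{proof}
Fix $u$. Call $X\wedge b_u(z,a)-a$ the $u$-work of a job of age $a$. It jumps up by $D=X\wedge b-s$ when the job reaches the start of an interval $[s,b)$, and service then reduces it to zero. For one job, $\frac12\sum D^2$ is the integral of its $u$-work over the ages $[0,X)$, and has mean $C'(u)/\lambda$.

Let $Z(t)$ be the total $u$-work. It is zero before and after a busy period, and its continuous part decreases at rate at most one. The chain rule for $Z^2$ over a busy period gives
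\begin{equation}\label{eq:square}
\int Z(t)\,dt\ \ge\ \sum_{\text{jumps}}\Big(Z(t-)D+\tfrac12D^2\Big).
\end{equation}
Jumps at arrivals occur at rate $\lambda$, are independent of the past, and have mean $(1-\varphi'(u))/\lambda$. Dropping the term $Z(t-)D$ for all other jumps, we find that the time average $\overline Z_u$ satisfies $\overline Z_u\ge(1-\varphi'(u))\overline Z_u+C'(u)$. Hence $\overline Z_u\ge C'(u)/\varphi'(u)$, also when $\overline Z_u=\infty$.

Given the observed past, a job present with type $z$ and age $a$ has mean $u$-work $y_u(z,a)/\F_z(a)$. By \eqref{eq:unit} this integrates to one over $u$. So $\int\overline Z_u\,du$ is the mean number of jobs.
\end{proof}

\subsection{An index policy on a grid}

Fix $\delta\in(0,1)$, put $\Delta=\delta m$, and let $\theta$ be a positive multiple of $\Delta$. The grid $\{0,\Delta,\dots,\theta\}$ cuts $[0,\theta)$ into \emph{blocks}. Let $G_z=\F_z\one_{[0,\theta)}$ be the conditional tail of $X\wedge\theta$. For a grid point $a<\theta$ define
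\begin{equation}\label{eq:index}
I(z,a)=\max_{b>a,\ b\text{ in the grid}}\ \frac{G_z(a)-G_z(b)}{\int_a^bG_z(x)\,dx}\ \ge\ \frac1\theta .
\end{equation}
If $G_z(a)=0$, the block is never started and we put $I=1/\theta$.

The \emph{grid policy} serves the truncated sizes $X\wedge\theta$. Whenever the server is free, it picks uniformly among the jobs of largest index. It serves that job without interruption until its block ends or it departs. This is an index rule of Klimov's type \cite{Klimov}. Denote its expected sojourn time by $\T^{\rm grid}$.

\begin{Proposition}\label{prop:grid}
For every such $\theta$, we have $\lambda\T^{\rm grid}\le(1+2\delta)(1-\delta)^{-2}N_*$.
\end{Proposition}

\begin{proof}
For $0\le a\le\theta$ define $\tilde L_u(z,a)$ as in \eqref{eq:L}, with $G_z$ in place of $\F_z$ and with $b$ restricted to the grid. Define $\tilde b_u,\tilde y_u,\tilde C,\tilde\varphi$ from it as before. The analogue of \eqref{eq:unit} holds at grid points. At a grid point with $G_z(a)>0$, we have $\tilde b_u(z,a)>a$ exactly when $I(z,a)\ge u$.

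\emph{Step 1: a formula.} Give a waiting job the $u$-work $X\wedge\tilde b_u(z,a)-a$. Give the job in service the $u$-work $X\wedge\tilde b_u(z,a_+)-a$, where $a_+$ is the end of its current block. The total $Z$ now decreases at rate exactly one in a busy period, so \eqref{eq:square} is an equality. Apart from arrivals, $Z$ jumps only when a job of index less than $u$ is picked. At such a moment all jobs present have index less than $u$, so $Z$ jumps from zero. Nothing was therefore dropped in the proof of Lemma~\ref{lem:wine}. Since sizes are bounded, $\overline Z_u$ is finite and equals $\tilde C'(u)/\tilde\varphi'(u)$.

The job in service accounts for $\tilde C'(u)$ of this time average. The remainder integrates over $u$ to the mean number of waiting jobs. With the nonincreasing function $w=1/\tilde\varphi'-1$, we obtain
\[
\lambda\T^{\rm grid}\le\rho+\int_0^\infty\tilde C'w .
\]

\emph{Step 2: replacing $\tilde C$ by $C$.} Round any $b\ge a$ up to the grid, or replace it by $\theta$ if $b>\theta$. This shows that
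\begin{equation}\label{eq:round}
\tilde L_u(z,a)\le(1+u\Delta)\F_z(b)+u\int_a^b\F_z(x)\,dx .
\end{equation}
Since $C\le\rho$, it follows that
\[
\tilde C(u)\le(1+u\Delta)C(u)\le(1+2\lambda\Delta)C(u)+\rho\Delta(u-2\lambda)^+ .
\]
From $u\tilde y_u(z,0)\le\tilde L_u(z,0)\le1$ we get $\tilde\varphi'(u)\ge1/2$ for $u\ge2\lambda$. Hence $\int_{2\lambda}^\infty w\le2\int_0^\infty(1-\tilde\varphi')=2\lambda$. By \eqref{eq:hardy}, $\int C'=\rho$ and $\lambda\Delta\le\delta$,
\begin{equation}\label{eq:step2}
\lambda\T^{\rm grid}\le\rho+(1+2\lambda\Delta)\int_0^\infty C'w+2\lambda\Delta\rho\le(1+2\delta)\int_0^\infty\frac{C'}{\tilde\varphi'} .
\end{equation}

\emph{Step 3: replacing $\tilde\varphi$ by $\varphi$.} Let $u'=(1-\delta)u$ and $b=b_{u'}(z,0)$. Put $g=\lambda\E\F_z(b)$ and $r=1-\lambda\E[X\wedge b]$, so that $\varphi(u')=u'r-g$. Comparing $b$ with the choices $\infty$ and $0$ in \eqref{eq:L} gives
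\[
g\le u'r,\qquad g\le\lambda-u'(1-r).
\]
The first inequality when $u'\le1/m$, and the second when $u'>1/m$, show that $mg\le r$. By \eqref{eq:round},
\[
\tilde\varphi(u)\ge u(r-\Delta g)-g\ge u'r-g=\varphi((1-\delta)u)=:\psi(u).
\]
Convexity gives $1/\tilde\varphi'-1/\psi'\le(\psi'-\tilde\varphi')/(\tilde\varphi')^2$. The weight $C'/(\tilde\varphi')^2$ is nonincreasing and integrable. So \eqref{eq:hardy} and the monotonicity of $C'$ yield
\[
\int_0^\infty\frac{C'}{\tilde\varphi'}\le\int_0^\infty\frac{C'}{\psi'}\le\int_0^\infty\frac{C'((1-\delta)u)\,du}{(1-\delta)\,\varphi'((1-\delta)u)}=\frac{N_*}{(1-\delta)^2}.
\]
Together with \eqref{eq:step2}, this proves the proposition.
\end{proof}

\subsection{A nearly optimal two level marking}

For $R>0$ define the marking $M_R$ as follows. For each block $[a,a+\Delta)$, a job of type $z$ draws an independent exponential variable $H_a$ of rate $\exp(R\,I(z,a))$. The \emph{head} $[a,a+(H_a\wedge\Delta))$ is at level 2, and the rest of the block is at level 1. All ages from $\theta$ on are at level 2. This marking is non-anticipating.

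The heads make the low priority queue hold a lottery in the sense of \cite{WW}, although the server knows nothing about the weights. Serving the part of a job beyond a large age in the background is a device also used in \cite{KW}.

\begin{Theorem}\label{th:two}
Let $(z,X)$ have any law with $m<\infty$, let $\rho<1$, and let $0<\eta<1$. Put $\delta=\eta/6$. If $\theta$ is large enough, and then $R$ is large enough, the two level marking $M_R$ satisfies
\[
\T\le(1+\eta)\,\T^*,
\]
and a job is promoted at most $1+6/\eta$ times on average. In particular, the infimum of $\T$ over non-anticipating two level markings equals $\T^*$.
\end{Theorem}

\begin{proof}
A job is promoted at most once in each block that it starts. The mean number of these blocks is at most $\E\lceil X/\Delta\rceil\le1+6/\eta$.

\emph{Step 1: large jobs.} Apply Lemma~\ref{lem:palm} with $j=2$. The family is the whole busy period, so $T_i\le\Xi_i([0,Y_i])$. The ages at level 1 have total length at most $\theta$. Hence $\mu$ gives mass at most $(\theta+h)/\eps$ to any interval of length $h$. Its total mass is $X/\eps$. Therefore, for any set $A$,
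\begin{equation}\label{eq:crude}
\lambda\E[\one\{X\in A\}\mu*\check\mu]([0,h])\le\lambda\E[X;X\in A]\,\frac{\theta+h}{\eps^2}.
\end{equation}
Since $Y\le X$, we obtain, uniformly in $R$,
\begin{equation}\label{eq:large}
\langle T_i\one\{X_i>\theta\}\rangle\le\E\Big[\frac X\eps+\frac{\theta+X}{\eps^2};X>\theta\Big]\le\frac3{\eps^2}\E[X;X>\theta].
\end{equation}

\emph{Step 2: uniform integrability.} Fix $\theta$. We claim that the sums $\sum_iT_i$ over a busy period are uniformly integrable in $R$. Split $\sum_i\Xi_i([0,Y_i])$ according to whether the last common ancestor of the pair $(i,i')$ has size greater than $K$. By Lemma~\ref{lem:palm} and \eqref{eq:crude}, the part where it does has mean at most
\[
\frac1\eps\,\E[X;X>K]\Big(\frac1\eps+\frac{\lambda(\theta+m)}{\eps^2}\Big).
\]
This tends to zero as $K\to\infty$, uniformly in $R$. The other part is at most the sum of $X_{i'}$ over the remaining pairs. The law of this sum does not depend on $R$. By Lemma~\ref{lem:palm} with $f=1$, its mean is at most $K/\eps^2+\lambda K^2/\eps^3$. The claim follows.

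\emph{Step 3: convergence to the grid policy.} The arrival times, types and sizes in a busy period do not depend on the marking. Condition on them, and let $n$ be the number of jobs. Interarrival times have a continuous law. So almost surely, however ties are broken, no arrival coincides with a block completion or a departure under the grid policy.

Call a job \emph{young} if its age is less than $\theta$. A \emph{lottery} is a maximal time interval in which level 1 is empty and a young job is present. During a lottery every young job is in a head, and all jobs are served at the same rate, which is at least $1/n$. There are finitely many heads, and by \eqref{eq:index} their lengths tend to zero in probability as $R\to\infty$. Thus the total duration of the lotteries tends to zero in probability. Also, with probability tending to one, no job departs or finishes a block inside a head. Each lottery then ends with the promotion of one job. Since arrivals start at level 2, this job is served alone until its block ends or it departs.

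Given the past, the residual variables $H_a$ of the young jobs at the start of a lottery are independent and exponential. They are used up at a common rate. So the probability that a given job finishes its head first is proportional to $\exp(R\,I(z,a))$. As $R\to\infty$, this law tends to the uniform law on the young jobs of largest index. Induction on the number of blocks served now shows that their order and completion times converge in law to those of the grid policy. The absence of coincidences ensures that, with probability tending to one, each choice is made among the same jobs in both systems.

By Step 2, the mean total sojourn time of the jobs with $X\le\theta$ converges as well. The grid system is empty whenever the original system is, so the original busy cycles are regeneration cycles for it. With \eqref{eq:large}, Proposition~\ref{prop:grid} and Lemma~\ref{lem:wine}, this gives
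\[
\limsup_{R\to\infty}\T\le\T^{\rm grid}+\frac3{\eps^2}\E[X;X>\theta]\le\frac{1+2\delta}{(1-\delta)^2}\,\T^*+\frac3{\eps^2}\E[X;X>\theta].
\]
For $0<\delta<1/6$ the coefficient of $\T^*$ is strictly less than $1+6\delta=1+\eta$. The last term vanishes as $\theta\to\infty$, and $\T^*\ge m>0$.
\end{proof}

\section{Packet markings and heavy-tailed job sizes}\label{sec:packets}

\subsection{Notations}

We now fix the packet size as the unit of service. Throughout this section $k\ge2$ is fixed and
\begin{equation}\label{eq:tail}
c_1(1+x)^{-\alpha}\le\F(x)\le c_2(1+x)^{-\alpha},\qquad x\ge0,\quad 1<\alpha<2,
\end{equation}
with $c_1,c_2>0$. The load varies through $\lambda$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds that hold for all small enough $\eps$, with constants depending only on $\alpha,c_1,c_2,k$. Put
\[
p=\frac\alpha{\alpha-1},\qquad P_0=0,\qquad P_j=1+pP_{j-1}=1+p+\dots+p^{j-1},\qquad \ell=\log\frac1\eps .
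\]
The spare capacity left by the sizes truncated at $a$ is
\[
r(a)=1-\lambda\E[X\wedge a]\asymp\eps+(1+a)^{1-\alpha}.
\]

\subsection{Lower bound for the expected sojourn time}

\begin{Theorem}\label{th:lower}
Under \eqref{eq:tail}, every $k$-level packet marking satisfies $\T\gtrsim\eps^{-1/P_k}$. The marking may be random and may depend on the job size.
\end{Theorem}

\begin{proof}
Fix $1\le j\le k$. If $X^{(j)}>X^{(j-1)}$, a packet of level $j$ starts at age $X^{(j-1)}$. Either the job completes this packet, and then $Y^{(j)}\ge1$, or it departs inside it, and then $X^{(j)}-X^{(j-1)}=Y^{(j)}$. Hence
\[
\eps_{j-1}\le\eps_j+\lambda\E Y^{(j)}+\lambda\E[X;Y^{(j)}\ge1].
\]
For any event $A$,
\[
\E[X;A]\le\int_0^\infty\big(\PP(A)\wedge\F(x)\big)\,dx\lesssim\PP(A)^{1/p}.
\]
Lemma~\ref{lem:slow} gives $\PP(Y^{(j)}\ge1)\le\E Y^{(j)}\le\eps_j\T$. Using $\T\ge m$, we get $\eps_{j-1}\lesssim\eps_j\T+(\eps_j\T)^{1/p}$. Since $\eps_{j-1}\le1$, this implies $\eps_j\gtrsim\eps_{j-1}^{\,p}/\T$. Starting from $\eps_0=1$, induction gives $\eps_j\gtrsim\T^{\,-P_j}$. Take $j=k$.
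\end{proof}

\subsection{Upper bound for the expected sojourn time}

We construct a deterministic marking that depends only on $\alpha$, $k$ and $\rho$. Put
\[
Q=\eps^{-1/P_k},\qquad \theta_0=0,\qquad \theta_j=\big\lceil Q^{P_j/(\alpha-1)}\big\rceil\quad(1\le j<k),\qquad \theta_k=\infty .
\]
For small $\eps$ these ages are strictly increasing. \emph{Stage $j$} consists of the ages $[\theta_{j-1},\theta_j)$. All of stage 1 is at level 1. For $j\ge2$, write $\theta=\theta_{j-1}$ and
\begin{equation}\label{eq:runs}
q_n=\big\lfloor\theta\,(n+1)^{-1/p}\big\rfloor,\qquad n\ge0 .
\end{equation}
Stage $j$ consists of one packet at level $j$, then $q_1$ packets at level $j-1$, then one packet at level $j$, then $q_2$ packets at level $j-1$, and so on until the stage ends. In other words, a job that crosses a threshold keeps returning to its previous level for shorter and shorter runs.

For this marking $X^{(j)}=X\wedge\theta_j$. Since $pP_{j-1}=P_j-1$, we have
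\begin{equation}\label{eq:balance}
\eps_j\gtrsim Q^{-P_j}\quad(1\le j\le k),\qquad \theta_{j-1}^{-\alpha}/\eps_j\lesssim Q\quad(2\le j\le k).
\end{equation}

\begin{Lemma}\label{lem:estimates}
Let $2\le j\le k$ and $\theta=\theta_{j-1}$. For this marking, $Y$ and the measures \eqref{eq:measures} of level $j$ satisfy
\begin{align*}
\E\lceil Y\rceil&\lesssim\ell\,\theta^{-\alpha}, & \E[\mu([0,Y]);X>\theta]&\lesssim\ell,\\
\sup_x\Lambda(\{x\})&\lesssim\ell\,\theta^{\alpha}, & \sup_x\Lambda([x,x+1])&\lesssim\ell\,\theta^\alpha+1/\eps_j .
\end{align*}
\end{Lemma}

The proof is in the Appendix.

\begin{Theorem}\label{th:upper}
Under \eqref{eq:tail}, the $k$-level packet marking just defined satisfies $\T\lesssim\eps^{-1/P_k}\log^3(1/\eps)$.
\end{Theorem}

\begin{proof}
\emph{Step 1: periods.} A \emph{$j$-period} is a maximal time interval in which some job is at a level at most $j$. Such a job is either fresh for level $j$, or is in stage $j+1$ and is making a run at level $j$. A $j$-period starts with an arrival, in which case we put $g=0$, or with the simultaneous promotion of $g\ge1$ jobs from level $j+1$. Level $j+1$ is not served during the period, so no further job comes from it. Let
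\[
\Gamma_j=\lambda\eps\,\E\sum_{j\text{-periods}}g\cdot(\text{length of the period}),
\]
where the sum is over a busy period. Note that $\Gamma_k=0$.

Use the virtual time of level $j$. Let $\Xi_i^+$ be the measure of all service given in the $j$-period in which job $i$ arrives, indexed by $V-B_i$. We claim that, for $f\ge0$,
\begin{equation}\label{eq:plus}
\Big\langle\int f(J_i,s)\,\Xi_i^+(ds)\Big\rangle\le\E\int f(J,s)\Big(\mu(ds)+\Lambda(ds)+\frac{\Gamma_j}{\eps_j}\,ds\Big).
\end{equation}
Lemma~\ref{lem:palm} accounts for $\Xi_i$, so it remains to bound $\Xi_i^+-\Xi_i$. A period with $g=0$ serves a single family and contributes nothing.

For $g\ge1$, condition on the past at the start of the period and on the sizes of the promoted jobs. These jobs are served at level $j$, so in virtual time their runs form a measure $\zeta$ with density at most $g$. Their children form a Poisson process of intensity $\lambda\zeta$ and start independent families. Put $\nu=\zeta*U$. The Mecke argument of Lemma~\ref{lem:palm}, with $\zeta$ in place of the root's $\xi$, shows that the period contributes $\lambda\E\int f(J,s)(\nu*\check\nu)(ds)$. The density of $\nu$ is at most $g/\eps_j$, and its mass is the conditional mean length of the period. The density of $\nu*\check\nu$ is at most the product of these two numbers. Summing over the periods proves \eqref{eq:plus}.

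\emph{Step 2: simultaneous promotions.} Let $2\le j\le k$ and $\theta=\theta_{j-1}$. In $\Gamma_{j-1}$, the length of a $(j-1)$-period is counted once for each job $i$ promoted at its start. Such a job has just completed its $n$-th packet of level $j$, for some $1\le n\le Y_i$. The $(j-1)$-period lies inside the $j$-period of job $i$, and $V=B_i+n$ throughout it. Its length is thus at most $\Xi_i^+(\{n\})$. The last measure in \eqref{eq:plus} has no atoms. By Lemma~\ref{lem:estimates},
\[
\Gamma_{j-1}\le\lambda\Big\langle\sum_{1\le n\le Y_i}\Xi_i^+(\{n\})\Big\rangle
\le\lambda\Big(\E[\mu([0,Y]);X>\theta]+\E Y\,\sup_x\Lambda(\{x\})\Big)\lesssim\ell^2 .
\]

\emph{Step 3: the time spent in each stage.} The time that job $i$ spends in stage $j$ is zero if $X_i\le\theta_{j-1}$, and at most $\Xi_i^+([0,Y_i])$ otherwise. For $j\ge2$, \eqref{eq:plus} bounds its average by
\[
\E[\mu([0,Y]);X>\theta]+\E\lceil Y\rceil\Big(\sup_x\Lambda([x,x+1])+\frac{\Gamma_j}{\eps_j}\Big)
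\lesssim\ell^2+\ell^3\,\frac{\theta^{-\alpha}}{\eps_j}\lesssim\ell^3Q .
\]
Here we used Lemma~\ref{lem:estimates}, Step 2 and \eqref{eq:balance}.

For $j=1$, the measures \eqref{eq:measures} are those of the ordinary M/G/1 PS queue with sizes $Y=X\wedge\theta_1$. By Lemma~\ref{lem:palm}, $\E(\mu+\Lambda)([0,Y])$ is the expected sojourn time in that queue, which equals $\E Y/\eps_1$ \cite{Kleinrock}. So the average time in stage 1 is at most $m(1+\Gamma_1)/\eps_1\lesssim\ell^2Q$. Adding the $k$ stages completes the proof.
\end{proof}

Theorem~\ref{th:upper} with $k=3$ bounds $\T^*$ by a quantity of smaller order than the bound of Theorem~\ref{th:lower} with $k=2$. So Theorem~\ref{th:two} cannot hold at all loads with a fixed packet size, and its short heads cannot be avoided.

\subsection{Example}

The experiments of \cite{ABO} use hyper-exponential distributions in which phase $i$ has weight proportional to $i^{-2.5}$ and rate proportional to $i^{-1.2}$. With infinitely many phases, comparison of the sum with an integral gives \eqref{eq:tail} with $\alpha=1.5/1.2=1.25$. Then $p=5$. The best two level packet marking has expected sojourn time $\eps^{-1/6}$ up to logarithmic factors, whereas every choice of a single threshold gives at least order $\eps^{-1/2}$. By Proposition~\ref{prop:thresholds}, threshold markings need at least $P_k$ levels to reach the exponent of $k$ levels with promotions. Table~\ref{tab} gives some values.

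\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & $k=2$ & $k=3$ & $k=4$\\ \hline\hline
threshold markings (lower bound) & $1/2$ & $1/3$ & $1/4$\\
packet markings, $\alpha=1.5$ & $1/4$ & $1/13$ & $1/40$\\
packet markings, $\alpha=1.25$ & $1/6$ & $1/31$ & $1/156$\\
packet markings, $\alpha=1.1$ & $1/12$ & $1/133$ & $1/1464$\\ \hline
\end{tabular}
\caption{Exponent of $1/(1-\rho)$ in the best expected sojourn time as $\rho\to1$}\label{tab}
\end{table}

\section{Conclusion}

In Section~\ref{sec:two} we showed that, in the M/G/1 queue with finite mean size, two PS levels with random promotions come arbitrarily close to the optimal expected sojourn time at every load below one. When service can be divided arbitrarily finely, the loss of TLPS is thus due to the form of the threshold rule and not to the number of levels.

In Section~\ref{sec:packets} we found how much of this gain survives with packets of a fixed size. For tails of order $x^{-\alpha}$ with $1<\alpha<2$, promotions lower the heavy traffic exponent of $k$ levels from at least $1/k$ to exactly $1/(1+p+\dots+p^{k-1})$.

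Some questions remain. Theorem~\ref{th:two} gives no explicit value of $R$. The bounds for packet markings differ by a factor $\log^3(1/\eps)$, do not cover $\alpha\ge2$, and say nothing about moderate loads. Finally, the PS model ignores the packet reordering that promotions can cause in a real network.

\section{Appendix: Proof of Lemma~\ref{lem:estimates}}

Let $a_n=\sum_{i=0}^{n-1}(q_i+1)$ and $K=\theta^p$. Since $q_0=\theta$, the $n$-th packet of level $j$ is $[a_n-1,a_n)$, as long as it lies below $\theta_j$. From \eqref{eq:runs} we have $a_n\asymp\theta n^{1/\alpha}+n$, that is,
\begin{equation}\label{eq:an}
a_n\asymp\theta n^{1/\alpha}\quad(1\le n\le K),\qquad a_n\asymp n\quad(n>K).
\end{equation}
Also $K^{1-\alpha}=\theta^{-\alpha}$ and $\log K\lesssim\ell$.

\emph{The bound on $Y$.} By \eqref{eq:an},
\[
\E\lceil Y\rceil\le\sum_{n\ge1}\F(a_n-1)\lesssim\sum_{n\le K}\frac{\theta^{-\alpha}}n+\sum_{n>K}n^{-\alpha}\lesssim\ell\,\theta^{-\alpha}.
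\]
We shall also use $\E Y\ge\F(\theta+1)\gtrsim\theta^{-\alpha}$.

\emph{The bound on $\mu$.} The measure $\kappa$ is the image under $v$ of $\lambda\F(a)\,da$ on $[0,\theta_j)$. In this range $v$ is constant only on intervals of length at most $\theta$. So for a job with $X>\theta$, every $a<\theta_j$ with $v(a)\le Y$ satisfies $a\le2X$. Hence $\kappa([0,Y])\le1-r(2X)$, and
\[
\mu([0,Y])\le X\sum_{n\ge0}\kappa([0,Y])^n\le\frac X{r(2X)}\lesssim\min(X^\alpha,X/\eps).
\]
Splitting at $X=\eps^{-1/(\alpha-1)}$ and using \eqref{eq:tail}, we see that the mean of the right side is $\lesssim\ell$.

\emph{The bounds on $\Lambda$.} The measure $\xi$ is the sum of Lebesgue measure on $[0,Y]$ and the atomic part
\[
\xi^{\circ}=\sum_{n\ge0}\min\big(q_n,(X^{(j)}-a_n)^+\big)\,\delta_n ,
\]
whose masses are nonincreasing in $n$. Let $\kappa^\circ=\lambda\E\xi^\circ$. Each of $\xi,\xi^\circ,\kappa,\kappa^\circ$ is therefore a mixture of counting measures on sets $\{0,\dots,h-1\}$ and Lebesgue measures on intervals $[0,h)$.

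For $0<|t|\le\pi$ put $n=\lceil\pi/|t|\rceil$. The Fourier transform at $t$ of one such component has modulus at most $\min(h,\pi/|t|)$, which is at most its mass on $[0,n)$. So each of the four measures satisfies $|\hat\nu(t)|\le\nu([0,n))$. It follows that
\[
|\hat\xi(t)|\le X\wedge a_n,\qquad |\hat\xi^\circ(t)|\le X\wedge a_n,
\]
and that
\begin{align*}
|1-\hat\kappa(t)|&\ge1-\kappa([0,n))=r(a_n\wedge\theta_j)\gtrsim\eps_j+a_n^{1-\alpha},\\
|1-\hat\kappa^\circ(t)|&\ge1-\kappa^\circ([0,n))\ge\max\big(\lambda\E Y,\,r(a_n)\big)\gtrsim\theta^{-\alpha}+a_n^{1-\alpha}.
\end{align*}
We have $\E(X\wedge a_n)^2\lesssim a_n^{2-\alpha}$, and the set of $t$ with a given value of $n$ has measure $\lesssim n^{-2}$. Therefore
\begin{equation}\label{eq:fourier}
\int_{-\pi}^\pi\frac{\E|\hat\xi|^2}{|1-\hat\kappa|^2}\,dt\lesssim\Phi(\eps_j),\qquad
\int_{-\pi}^\pi\frac{\E|\hat\xi^\circ|^2}{|1-\hat\kappa^\circ|^2}\,dt\lesssim\Phi(\theta^{-\alpha}),
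\end{equation}
where, by \eqref{eq:an}, for every $c>0$,
\[
\Phi(c):=\sum_{n\ge1}\frac{a_n^{2-\alpha}}{n^2\,(c+a_n^{1-\alpha})^2}
\lesssim\sum_{n\le K}\frac{\theta^\alpha}n+\int_1^\infty\frac{x^{-\alpha}\,dx}{(c+x^{1-\alpha})^2}\lesssim\ell\,\theta^\alpha+\frac1c .
\]

The Fej\'er kernel $\int_{-1}^1(1-|t|)e^{\mathrm{i}ts}\,dt=2(1-\cos s)/s^2$ is nonnegative, and is at least $1/2$ on $[0,1]$. Integrating its translate against $\mu*\check\mu$ gives
\[
(\mu*\check\mu)([x,x+1])\le2\int_{-1}^1|\hat\mu(t)|^2\,dt .
\]
Since $\hat\mu=\hat\xi/(1-\hat\kappa)$, the first bound in \eqref{eq:fourier} gives $\Lambda([x,x+1])\lesssim\ell\theta^\alpha+1/\eps_j$.

The atomic part of $\mu$ is $\xi^\circ*\sum_n(\kappa^\circ)^{*n}$, which is carried by the integers. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
(\mu*\check\mu)(\{x\})\le\sum_{n\ge0}\mu(\{n\})^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat\xi^\circ|^2}{|1-\hat\kappa^\circ|^2}\,dt .
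\]
The second bound in \eqref{eq:fourier} gives $\Lambda(\{x\})\lesssim\ell\theta^\alpha$. \qed

\end{document}
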